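# Detectability thresholds for communities that drift arbitrarily

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how weak communities can be and still be detected when their membership changes in an arbitrary way. For the sparse dynamic block model with any number of groups, we give a polynomial-time algorithm that knows nothing about the dynamics. It succeeds on every balanced label trajectory with $c\lambda^2\Lambda>1$, where $\Lambda$ is the norm of the trajectory's squared correlation matrix. Below this value, low-degree polynomials fail whenever the nodes move independently. If only the rate of change is known, the resulting worst-case threshold is explicit, and for slow drift it is $3/2$ times the Markov threshold. For two groups we also treat unlimited computation. Markov dynamics is then never the worst case. The new threshold is exact for fast drift, but at a sequence of slower rates exponential time beats it on every trajectory. A hard but detectable phase thus appears with only two equal groups. We locate it exactly for periodic switching, and show that heavy-tailed residence times extend it down to zero signal.

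---

Many networks are recorded as a sequence of sparse snapshots whose communities gradually exchange members. In a static block model with average degree $c$ and contrast $\lambda$, communities can be found efficiently when $c\lambda^2>1$, and for two groups they cannot be found at all below this value [2–4]. Ghasemian, Zhang, Clauset, Moore and Peel [1] asked how this limit depends on the rate at which membership changes. In their model each node keeps its label with probability $\eta$ and otherwise draws a new one. A tree reconstruction argument led them to the threshold

$$c\lambda^2=\frac{1-\eta^2}{1+\eta^2}.\tag{1}$$

They conjectured that it is exact for two groups, and proposed a "hard but detectable" regime for more than four.

Every evolving partition has a rate of change, but few follow a Markov chain. Activity in real temporal networks is often periodic or bursty [5]. It therefore matters whether Eq. (1) is a law about the rate of change or only a fact about Markov chains.

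Earlier work leaves this open. Dall'Amico, Couillet and Tremblay [6] extended Eq. (1) to finitely many snapshots, keeping the Markov assumption. Yang, Lin and Sen [7] computed the mutual information of multi-view block models with a known prior at large degree, building on Gaussian models such as that of Ref. [8]. Pensky and Zhang [9] and Keriven and Vaiter [10] allow deterministic drift, but their error bounds have unspecified constants and do not locate a transition. Known gaps between statistical and efficient detection come from having many groups [11], unequal groups [12], or unknown connectivity in each layer [13].

Here we drop the Markov assumption and keep the degree bounded. We find the threshold for an arbitrary trajectory and then minimize over trajectories with a given rate of change. The worst case is not Markov: it is a population in which every node reconsiders its label on its own regular schedule. For two groups this extremal structure is rigid, and an estimator with unlimited time can exploit the rigidity. This creates a gap between the statistical and the efficient threshold even in the worst case.

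Our algorithm adapts the self-avoiding walk method of Refs. [3, 4, 14]. Our computational lower bound adapts the dual certificates of Schramm and Wein [15] and Sohn and Wein [16]. The link between overlap and divergence that we use is familiar from the static model [17]. We prove all three in the form we need. Throughout, "hard" means hard for low-degree polynomials. This is standard evidence of computational hardness, but it is not a proof that every polynomial-time algorithm fails.

## I. A block model with arbitrary dynamics

There are $n$ nodes, $k\ge2$ groups and $T$ snapshots. A *trajectory* $g$ gives node $i$ a label $g_i(t)\in[k]$ at each time $t$. A *slot* $e=(\{i,j\},t)$ is a pair of nodes together with a time. Given $g$, the edge indicators $A_e$ are independent. They have mean $c_{\rm in}/n$ if $g_i(t)=g_j(t)$ and $c_{\rm out}/n$ otherwise, where $c_{\rm in}\ne c_{\rm out}$ are positive constants. The trajectory is chosen before the edges are drawn. We write

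$$c=\frac{c_{\rm in}+(k-1)c_{\rm out}}k,\qquad \lambda=\frac{c_{\rm in}-c_{\rm out}}{kc},\qquad s=c\lambda^2,\qquad p=\frac cn .$$

Represent the labels by vectors $\xi(1),\dots,\xi(k)\in\mathbb R^{k-1}$ with $\xi(a)\cdot\xi(b)=k\delta_{ab}-1$. For a uniform label, $\xi$ has mean zero and identity covariance. With $\xi_i^t=\xi(g_i(t))$, slot $e$ holds an edge with probability

$$p\psi_e,\qquad \psi_e=1+\lambda\,\xi_i^t\cdot\xi_j^t\ \ge\psi_0,$$

where $\psi_0\in(0,1]$ is a constant.

A trajectory is *balanced* if every group has $n/k\pm n^{2/3}$ members at every time. For $0\le\eta<1$, let $\mathcal C_\eta$ be the class of balanced trajectories in which at most $(1-\eta)(1-1/k)n+n^{2/3}$ nodes change label at each step. This is the rate of change in the model of Ref. [1], with no other constraint.

By *independent dynamics* we mean that the label sequences of the nodes are independent draws from an arbitrary law with uniform one-time marginals.

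The overlap of an estimate at time $t$ is $(\text{agreement}-1/k)/(1-1/k)$, where the fraction of agreeing labels is maximized over permutations of the groups. *Overlap* without a time means the average over $t$. An estimator *detects* on a class of trajectories if its expected overlap is bounded below by a positive constant, uniformly over the class, for all large $n$. For random trajectories the expectation also includes $g$.

Unless we say otherwise, $T$ is fixed as $n\to\infty$. A statement about *long sequences* refers to a sufficiently large fixed $T$. Detection then extends to all longer sequences by cutting them into windows. When we vary $c$ we keep $\lambda$ fixed. Increasing $c$ can only help, since edges can be discarded at random. The letter $C$ denotes constants independent of $n$, and $\|\cdot\|$ is the operator norm for matrices.

## II. The detectability threshold beyond Markov dynamics

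Define the correlation matrices of a trajectory, and the norm of their tensor squares, by

$$R_{tu}=\frac1n\sum_i\xi_i^t(\xi_i^u)^{\mathsf T},\qquad \mathcal K=\big(R_{tu}\otimes R_{tu}\big)_{t,u\le T},\qquad \Lambda=\|\mathcal K\| .$$

The block matrix $\mathcal K$ is symmetric. For independent dynamics we replace $R_{tu}$ by its expectation.

**Theorem 1 (arbitrary dynamics).** *Let $\epsilon>0$.*

*(a) There is a randomized polynomial-time estimator, depending only on $k,T,c,\lambda,\epsilon$, that detects on the class of all balanced trajectories with $s\Lambda\ge1+\epsilon$.*

*(b) Consider any independent dynamics with $s\Lambda\le1-\epsilon$ and $T\le n^{1/20}$. For large $n$, every polynomial $f$ of degree at most $n^{1/20}$ in the edge indicators satisfies, for every $t$,*

$$\big(\mathbb E[f\,\xi_1^t\cdot\xi_2^t]\big)^2\le\frac{CT}{n}\,\mathbb E[f^2].\tag{2}$$

*Here $C$ depends on neither $T$ nor the dynamics.*

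Thus below $s\Lambda=1$ no such polynomial can tell whether two nodes share a group. The estimator in (a) is built from polynomials of degree $O(\log n)$. The form of the criterion is what linear stability suggests, as in the Gaussian models of Refs. [7, 8].

If $R_{tu}=\rho(t-u)I$, then $\Lambda$ increases to $\sum_{t\in\mathbb Z}\rho(t)^2$ as $T\to\infty$. The threshold for long sequences is then

$$c\lambda^2\sum_{t\in\mathbb Z}\rho(t)^2=1.\tag{3}$$

Taking $\rho(t)=\eta^{|t|}$ gives Eq. (1).

We now suppose that only the rate of change is known. Let

$$w(t)=\big(1-(1-\eta)|t|\big)_+,$$

and let $\Lambda_T(\eta)$ be the norm of the $T\times T$ matrix with entries $w(t-u)^2$. Define the *clock dynamics* by $g_i(t)=X_{i,\lfloor U_i+(1-\eta)t\rfloor}$, with independent uniform labels $X_{i,m}$ and independent uniform phases $U_i\in[0,1)$. Its trajectories lie in $\mathcal C_\eta$ with probability tending to one.

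**Theorem 2 (worst-case drift).** *For every $k$ and $T$, a polynomial-time estimator detects on all of $\mathcal C_\eta$ if $s\Lambda_T(\eta)>1$. If $s\Lambda_T(\eta)<1$, then Eq. (2) holds for the clock dynamics. For long sequences the threshold is therefore*

$$s_{\rm alg}(\eta)=\Big[\sum_{t\in\mathbb Z}w(t)^2\Big]^{-1}.\tag{4}$$

*Proof.* Let $d_{tu}$ be the fraction of nodes whose labels at times $t$ and $u$ differ. On $\mathcal C_\eta$, the triangle inequality gives

$$\frac{\operatorname{tr}R_{tu}}{k-1}=1-\frac{k}{k-1}d_{tu}\ge1-(1-\eta)|t-u|-o(1).$$

Let $y\ge0$ be a unit leading eigenvector of $(w(t-u)^2)$. Testing $\mathcal K$ on the vector with blocks $y_t\operatorname{vec}(I)/\sqrt{k-1}$ gives

$$\Lambda\ge\sum_{t,u}y_ty_u\frac{\|R_{tu}\|_F^2}{k-1}\ge\sum_{t,u}y_ty_u\Big(\frac{\operatorname{tr}R_{tu}}{k-1}\Big)^2\ge\Lambda_T(\eta)-o(1).$$

The clock dynamics has $R_{tu}=w(t-u)I$, so it attains this bound. Now apply Theorem 1. ∎

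For $\eta=1-1/L$ with $L$ an integer, $s_{\rm alg}=3L/(2L^2+1)$. As $\eta\to1$, the ratio of Eq. (4) to Eq. (1) tends to $3/2$.

Next we allow unlimited computation. For two groups and fixed $\lambda$, let $s_{\rm it}(\eta)$ be the infimum of the values of $s$ at which some estimator detects on $\mathcal C_\eta$ for long sequences.

**Theorem 3 (worst-case drift, unlimited computation).** *Let $k=2$.*

*(a) For every $0<\eta<1$, we have $\dfrac{1-\eta^2}{1+\eta^2}<s_{\rm it}(\eta)\le s_{\rm alg}(\eta)$.*

*(b) For $\eta\le1/4$, we have $s_{\rm it}(\eta)=s_{\rm alg}(\eta)=1/(1+2\eta^2)$.*

*(c) For $\eta=1-1/L$ with $L\ge2$ an integer, we have $s_{\rm it}(\eta)<s_{\rm alg}(\eta)$.*

Finally, suppose that each node redraws its label at the points of its own stationary renewal process, with integer gaps $\tau$ of finite mean. Then $\rho(t)=\mathbb E(\tau-|t|)_+/\mathbb E\tau$, and the efficient threshold is given by Eq. (3).

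**Theorem 4 (periodic and bursty switching).** *Let $k=2$.*

*(a) If $s\sum_t\rho(t)<1$, no estimator detects, for any $T$.*

*(b) If $\tau=L\ge2$ is constant, detection is possible for long sequences whenever $sL>1$. The hard but detectable phase is thus, up to its endpoints, exactly*

$$\frac1L<c\lambda^2<\frac{3L}{2L^2+1}.$$

*(c) Suppose $\mathbb P(\tau>t)\asymp t^{-\alpha}$ with $\alpha>1$, and consider long sequences.*

- *If $\alpha\le3/2$, efficient detection is possible for every $s>0$.*
- *If $3/2<\alpha<2$, detection is possible for every $s>0$, but the threshold (3) is positive.*
- *If $\alpha>2$, detection is impossible for small $s$.*

We prove Theorem 1 in Sec. III and Theorems 3 and 4 in Sec. IV.

## III. Inference without a model of the dynamics

### A. Temporal walks

The estimator sums over walks that may jump in time at each node. A jump from time $t$ to time $u$ at node $v$ carries a weight $W_v^{tu}$. The weights may depend on $g$ but not on the edges. Weights that vary with $v$ will be needed in Sec. IV.

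**Lemma 5.** *Suppose the estimator is given square matrices $W_v^{tu}=(W_v^{ut})^{\mathsf T}$ of a common size at most $k$. Suppose there are a number $1\le\nu\le C_0$ and matrices $I\preceq Y^t\preceq C_0I$ such that*

$$\sum_uW_v^{tu}Y^u(W_v^{tu})^{\mathsf T}\preceq\nu Y^t\qquad\text{for all }v,t.\tag{5}$$

*Let $M_v$ be the symmetric matrix with blocks $W_v^{tu}\otimes\xi_v^t(\xi_v^u)^{\mathsf T}$, and let $M=\frac1n\sum_vM_v$. If $g$ is balanced and*

$$s\|M\|^2\ge(1+\epsilon)\nu,$$

*then a polynomial-time estimator has expected overlap at least $\delta$ for all large $n$. The constant $\delta>0$ and the bound on $n$ depend only on $k,T,c,\lambda,C_0,\epsilon$.*

*Proof.* Put $B_e=\lambda(A_e-p)$. Then

$$\mathbb EB_e=\frac sn\,\xi_i^t\cdot\xi_j^t,\qquad \mathbb EB_e^2=\frac sn\,\psi_e\,(1+O(1/n)).$$

Let $\theta=s\|M\|$ and $\theta_2=(1+\epsilon/2)s\nu$. By hypothesis $\theta_2/\theta^2\le\zeta$, where $\zeta=(1+\epsilon/2)/(1+\epsilon)<1$. Let $\ell$ be the least odd integer with $\zeta^\ell\le1/n$.

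A *walk* from $i$ to $j$ consists of distinct nodes $i=v_0,\dots,v_\ell=j$ and times $t_1,\dots,t_\ell$ in any order. Its slots are $e_a=(\{v_{a-1},v_a\},t_a)$. For each $t$, define

$$S_{ij}^t=\sum_{\substack{\text{walks from }i\text{ to }j\\ t_1=t_\ell=t}}\operatorname{tr}\big(W_{v_1}^{t_1t_2}\cdots W_{v_{\ell-1}}^{t_{\ell-1}t_\ell}\big)\prod_{a=1}^{\ell}B_{e_a},\qquad S_{jj}^t=0.$$

*Sampling.* We will average products of the $M_v$ over lists of $r\le2\ell$ distinct nodes that avoid a given set of $O(\ell)$ nodes. A uniform list can be drawn by choosing $r$ disjoint random classes of size $\lfloor n/4\ell\rfloor$, and then one node from each class. Given the classes, the nodes are independent.

By Hoeffding's inequality for sampling without replacement, all class averages of $M_v$ are within $n^{-1/3}$ of $M$, except with probability $e^{-n^{1/4}}$. Our products have size at most $C^\ell=n^{O(1)}$, and $\|M\|\ge s^{-1/2}$, so the exceptional event is negligible. We may therefore replace each $M_v$ by an independent matrix within $n^{-1/3}$ of $M$.

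*Mean.* Let $\Sigma^t$ be the partial trace, over the first tensor factor, of the $(t,t)$ block of $M^{\ell-1}$. The sampling argument gives, uniformly in $i\ne j$,

$$\mathbb ES_{ij}^t=\frac{s^\ell}{n}\Big((\xi_i^t)^{\mathsf T}\Sigma^t\xi_j^t+o(\|M\|^{\ell-1})\Big).$$

Since $\ell-1$ is even, $\sum_t\operatorname{tr}\Sigma^t=\operatorname{tr}M^{\ell-1}\ge\|M\|^{\ell-1}$. Balance gives $R_{tt}=I+o(1)$. Hence for some $t$ and a constant $\delta_1>0$,

$$\frac1n\sum_{i,j}\mathbb ES_{ij}^t\;\xi_i^t\cdot\xi_j^t\ge\delta_1\theta^\ell.\tag{6}$$

*Second moment.* We claim that

$$\mathbb E(S_{ij}^t)^2\le C\theta^{2\ell}/n^2.\tag{7}$$

Given two walks from $i$ to $j$, form the multigraph whose edges are the distinct slots they use. Its *junctions* are $i$, $j$ and the nodes of degree at least three. The multigraph splits into chains between junctions. Each chain is *single*, if one walk uses it, or *double*, if both do.

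Suppose there are $m$ chains, $b$ junctions other than $i$ and $j$, and $a$ slots in double chains. Counting degrees gives $2m\ge3b+2$. The *shape* of the pair records the positions of the junctions along each walk and which chains are double. For given $b$ and $m$ there are at most $(\ell+1)^{2b}2^m$ shapes.

Fix the shape, the junction nodes, and the times of the first and last slot of each chain. Expand both traces at the junctions. This gives at most $C^m$ terms. Each is a factor of size at most $C^m$ times a product over chains of matrix entries, one for each single chain and two for each double chain.

First hold the double chains fixed, and sum over the interior nodes and times of the single chains. The only constraint is that the nodes be distinct. By the sampling argument, a single chain with $r$ slots contributes a factor of at most $C\theta^r/n$ in absolute value.

Next consider a double chain with $r$ slots, and let $P$ be the product of its interior weights. Its contribution is at most

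$$C\,(s/n)^r\sum\prod_e\psi_e\,\operatorname{tr}(PY^{t_r}P^{\mathsf T}).$$

All terms are nonnegative, so we may drop the constraints on its interior nodes and its last time. Bound the last $\psi_e$ by a constant and work backwards along the chain. Each sum over a time gives a factor $\nu$, by Eq. (5). Each sum over a node gives $\sum_v\psi_e=n(1+o(1))$, by balance. The chain therefore contributes at most $C\theta_2^r/n$.

There are $2\ell-2a$ slots in single chains. Summing over the junction nodes and end times, each shape contributes at most

$$C^m\,n^{-(m-b)}\,\theta^{2\ell}\zeta^a.$$

The multigraph is connected, and it has $m-b-1$ independent cycles. There are three cases.

- If $m-b=1$, the walks coincide, so $\zeta^a=\zeta^\ell\le1/n$.
- If $m-b=2$, the walks share an initial and a final segment, possibly empty, and are otherwise disjoint. The sum of $\zeta^a$ over the two segment lengths is bounded.
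- If $m-b=q\ge3$, then $m\le3q$. These shapes contribute at most $\theta^{2\ell}\sum_{q\ge3}\big((C\ell)^C/n\big)^q=o(\theta^{2\ell}/n^2)$.

This proves Eq. (7).

*Rounding.* Choose a uniform node $j$. For each $t$, rescale the column $S_{\cdot j}^t$ to a vector $y$ with $\sum_iy_i^2=n$, taking $y=0$ if the column vanishes. At the time in Eq. (6), Cauchy–Schwarz and Eq. (7) bound $\mathbb E|\frac1n\sum_iy_i\xi_i^t|^2$ below by a positive constant. This vector has length at most $\sqrt k$, so its expected length is at least a constant $\delta_2>0$.

Clip the $y_i$ to $[-K,K]$, where $K=2\sqrt k/\delta_2$. This changes the vector by at most $\delta_2/2$. Put node $i$ in group 1 with probability $(1+y_i/K)/2$, and otherwise in group 2. By balance, the expected length of $\frac1n\sum_{i:\hat g_i=1}\xi_i^t$ is at least $\delta_2/4K-o(1)$.

Let $xn$ be the largest excess of a true group within estimated group 1, over a $1/k$ share of that estimated group. The length above is at most $2k^{3/2}x$, so $\mathbb Ex$ is bounded below. Match estimated group 1 to this true group, and estimated group 2 to the best remaining one. The agreement is at least $1/k+x-o(1)$.

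*Running time.* We use color coding [18], as in Ref. [14]. Color the nodes at random with $\ell+1$ colors. The sum over walks whose nodes have distinct colors is computed by dynamic programming in time $2^\ell n^{O(1)}$. Each walk has distinct colors with the same probability, which is at least $e^{-\ell-1}$. Dividing by this probability gives an unbiased estimate of $S_{ij}^t$.

The count of shapes above, with $\mathbb E|B_e|,\mathbb EB_e^2\le C/n$, shows that this estimate has second moment $n^{O(1)}$. Its average over polynomially many colorings therefore also satisfies Eqs. (6) and (7). ∎

*Proof of Theorem 1(a).* The possible arrays $(R_{tu})$ form a bounded set of fixed dimension. Choose $W$ uniformly from a finite $\epsilon'$-net of symmetric arrays, and set $W_v=W$ for all $v$. With probability bounded below, $W$ is within $\epsilon'$ of $R$.

The map $N(Y)^t=\sum_uW^{tu}Y^u(W^{tu})^{\mathsf T}$ has the symmetric matrix $(W^{tu}\otimes W^{tu})$ and preserves positive semidefiniteness. Put

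$$\nu=\max(1,\|N\|)+\epsilon',\qquad Y=\sum_{j\ge0}\nu^{-j}N^j(I).$$

Then $Y\succeq I$ is bounded and $N(Y)=\nu(Y-I)$, so Eq. (5) holds. Balance gives $\Lambda\ge1-o(1)$. Hence both $\|M\|$ and $\nu$ equal $\Lambda+O(\epsilon')+o(1)$, and Lemma 5 applies when $\epsilon'$ is small. ∎

To reach Eq. (4), no guessing is needed. The scalar weights $W^{tu}=w(t-u)$ satisfy Eq. (5) with $Y=1$ and $\nu=\sum_t w(t)^2$. On $\mathcal C_\eta$ they give $\|M\|\ge\Lambda_T(\eta)-o(1)$. So triangular weights play the role for arbitrary drift that exponential weights play for Markov drift.

### B. Low-degree polynomials

*Proof of Theorem 1(b).* Let $x=\xi_1^t\cdot\xi_2^t$ and $D=\lfloor n^{1/20}\rfloor$. We construct a random variable $\Phi$ with $\mathbb E\Phi^2\le CT/n$ such that $\mathbb E[f\Phi]=\mathbb E[fx]$ whenever $\deg f\le D$. Equation (2) then follows from Cauchy–Schwarz.

View a set $H$ of slots as a multigraph on the nodes, and define

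$$\chi_H=\prod_{e\in H}\frac{A_e-p}{\sqrt p},\qquad X_H=\mathbb E[\chi_H\mid g]=\prod_{e\in H}\sqrt p\,(\psi_e-1),$$

$$\phi_H=\prod_{e\in H}\frac{A_e-p\psi_e}{\sqrt p\,\psi_e(1-p\psi_e)},\qquad \Psi_H=\frac{\prod_{e\in H}\psi_e}{\mathbb E\prod_{e\in H}\psi_e}.$$

Given $g$, the $\phi_F$ are orthogonal. Moreover $\mathbb E[\phi_F\chi_H\mid g]$ equals $X_{H\setminus F}$ if $F\subseteq H$, and zero otherwise.

Call $H$ *good* if it touches both nodes 1 and 2, each component contains one of them, and no other node has degree one. Define numbers $\kappa_H$ recursively for good $H$ by

$$\mathbb E[xX_H]=\sum_{\text{good }F\subseteq H}\kappa_F\,\mathbb E[\Psi_FX_{H\setminus F}].\tag{8}$$

This identity then holds for every $H$. If $H$ misses node 1 or 2, or has some other node of degree one, both sides vanish because $\mathbb E\xi=0$. Otherwise $H$ is the node-disjoint union of a good graph and a graph $H'$, and $\mathbb EX_{H'}$ factors out of both sides.

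The $\chi_H$ with $|H|\le D$ span the polynomials of degree at most $D$. We may therefore take

$$\Phi=\sum_{\text{good }F,\ |F|\le D}\kappa_F\Psi_F\phi_F.$$

Since $Dp\to0$, its norm satisfies

$$\mathbb E\Phi^2\le2\sum_F\frac{\kappa_F^2}{\mathbb E\prod_{e\in F}\psi_e}.\tag{9}$$

Split a good graph into $m$ chains at its junctions, which are now nodes 1 and 2 and the $b$ other nodes of degree at least three. Again $2m\ge3b+2$. Bound one factor $\psi_e$ in each chain below by $\psi_0$. The remaining factors form pendant paths and average to one. So the denominator in Eq. (9) is at least $\psi_0^m$.

Give a chain with times $t_1,\dots,t_r$ the weight

$$\omega=(p\lambda^2)^{r/2}\,\|R_{t_1t_2}\cdots R_{t_{r-1}t_r}\|.$$

Averaging the chain's factor in $X_H$ over its interior nodes gives at most $k\omega$ in absolute value. We claim that

$$|\kappa_H|\le k^{m+1}\beta_m\prod_{\text{chains of }H}\omega,\qquad\text{where }\ \beta_0=1,\quad\beta_m=\sum_{m'<m}\binom m{m'}\beta_{m'}.$$

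A good $F\subsetneq H$ is a union of $m'<m$ chains of $H$. Its own chains are concatenations of these. Since $\|R_{tu}\|\le1$, the weight of a concatenation is at most the product of the weights. Also $\Psi_F$ is a probability density that does not involve the interior nodes of the other chains. Thus $|\mathbb E[\Psi_FX_{H\setminus F}]|$ is at most the product of $k\omega$ over those other chains. The claim follows from Eq. (8) by induction. The number $\beta_m$ counts the weak orderings of $m$ objects, so $\beta_m\le m^m$.

Now sum $\omega^2$ over the length, interior nodes and times of one chain. We have

$$\sum_{t_1,\dots,t_r}\|R_{t_1t_2}\cdots R_{t_{r-1}t_r}\|_F^2=\langle\mathbf I,\mathcal K^{r-1}\mathbf I\rangle\le Tk\Lambda^{r-1},$$

where every block of $\mathbf I$ is $\operatorname{vec}(I)$. The sum of $\omega^2$ is therefore at most $\frac{Tk}n\sum_rs^r\Lambda^{r-1}\le CT/n$.

There are at most $n^b(2m)^{2m}$ choices of the junctions and chain endpoints, and $b\le(2m-2)/3$. Hence

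$$\mathbb E\Phi^2\le n^{-2/3}\sum_{m=1}^D\big(CTm^4n^{-1/3}\big)^m=O(T/n),$$

because $TD^4n^{-1/3}\to0$. ∎

## IV. Information-theoretic limits for two groups

From here on $k=2$. We write $\sigma_i(t)=\xi_i^t=\pm1$, and $\sigma_e=\sigma_i(t)\sigma_j(t)$ for a slot $e$. The overlap of an estimate $\hat\sigma$ at time $t$ is $o_t=|\frac1n\sum_i\hat\sigma_i(t)\sigma_i(t)|$.

### A. Overlap and divergence

Let the trajectory have any distribution. Let $Z$ be side information that is independent of the edges given the trajectory. Let $Q$ be the law under which all slots hold edges independently with probability $p$. Define

$$\mathcal D(c\mid Z)=\mathbb E\,\mathrm{KL}(P_{A\mid Z}\,\|\,Q),$$

and write $\mathcal D(c)$ when there is no side information. By the chain rule,

$$\mathcal D(c)=\mathcal D(c\mid Z)-I(A;Z)\ge\mathcal D(c\mid Z)-H(Z).\tag{10}$$

**Lemma 6.** *The following hold uniformly over the distribution of the trajectory, for large $n$.*

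*(a) For $c<c'$ and $\delta>0$ there is $\delta'>0$ with this property. If an estimator that sees $Z$ has expected overlap at least $\delta$ at degree $c$, then $\mathcal D(c'\mid Z)\ge\delta'n$.*

*(b) A sample from the posterior has expected overlap at least $\mathcal D(c)/(snT)$.*

*(c) Let $\sigma,\sigma'$ be independent trajectories given $Z$. Suppose that $s\Gamma<1$ and that, with probability $1-o(1)$ over $Z$,*

$$\mathbb E\Big[\exp\sum_{i,t}h_t\sigma_i(t)\sigma_i'(t)\;\Big|\;Z\Big]\le e^{n\Gamma|h|^2/2}\qquad\text{for all }h\in\mathbb R^T.$$

*Then every estimator has expected overlap $o(1)$.*

*Proof.* (a) Work at degree $c'$, with $p'=c'/n$. Mark each slot independently with probability $c/c'$. The edges in marked slots form a sample at degree $c$. Compute $\hat\sigma$ from them and from $Z$. For $|a|\le1$ with the sign of $\lambda$, let

$$F=a\sum_{e\text{ unmarked}}\hat\sigma_e(A_e-p').$$

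Under $Q$ we have $\log\mathbb E_Qe^F\le a^2c'nT/2$. Under the model,

$$\mathbb EF=ap'\lambda\,\mathbb E\sum_{e\text{ unmarked}}\hat\sigma_e\sigma_e.$$

Hoeffding's inequality and a union bound over sign vectors show that the last sum equals $(1-c/c')\frac{n^2}2\sum_to_t^2$, up to an error of expected size $O(Tn^{3/2})$. The variational formula for divergence, applied given $Z$, the marks and the estimator's random bits, yields

$$\mathcal D(c'\mid Z)\ge\frac{c'nT}2\Big(|a\lambda|(1-c/c')\delta^2-a^2-o(1)\Big).$$

Take $|a|$ small.

(b) Order the slots. Use the chain rule, bound each divergence by the $\chi^2$ divergence, and apply Jensen's inequality:

$$\mathcal D(c)\le\frac{p\lambda^2}{1-p}\sum_e\mathbb E\big(\mathbb E[\sigma_e\mid A_{<e}]\big)^2\le\frac{p\lambda^2}{1-p}\sum_e\mathbb E\big(\mathbb E[\sigma_e\mid A]\big)^2.$$

If $\hat\sigma$ is a posterior sample, the last sum is $\sum_e\mathbb E[\sigma_e\hat\sigma_e]\le\frac{n^2}2\sum_t\mathbb Eo_t^2$. Now use $o_t^2\le o_t$.

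(c) Choose $c'>c$ such that $s'=c'\lambda^2/(1-p')$ stays below $1/\Gamma$ by a fixed margin. Given $Z$, the second moment of the likelihood ratio at degree $c'$ is

$$\mathbb E\prod_e\Big(1+\frac{s'}n\sigma_e\sigma_e'\Big)\le\mathbb E\exp\Big[\frac{s'}{2n}\sum_t\Big(\sum_i\sigma_i(t)\sigma_i'(t)\Big)^2\Big].$$

Linearize the squares with a standard Gaussian vector. For typical $Z$, the hypothesis bounds the result by $(1-s'\Gamma)^{-T/2}$. The divergence is at most the logarithm of the second moment, and it is $O(n)$ for every $Z$. Thus $\mathcal D(c'\mid Z)=o(n)$, and (a) applies. ∎

### B. Undetectable dynamics

Say that a stationary $\pm1$ process with autocorrelation $\rho$ *pairs* if its odd moments vanish and

$$\mathbb E\,\sigma(t_1)\cdots\sigma(t_{2r})=\prod_{j=1}^r\rho(t_{2j}-t_{2j-1})\qquad\text{whenever }t_1<\dots<t_{2r}.$$

For two independent copies of such a process,

$$\begin{aligned}\mathbb E\,e^{\sum_th_t\sigma(t)\sigma'(t)}&=\prod_t\cosh h_t\sum_{S\subseteq[T]}\Big(\mathbb E\prod_{t\in S}\sigma(t)\Big)^2\prod_{t\in S}\tanh h_t\\ &\le e^{|h|^2/2}\prod_{t<u}\big(1+\rho(u-t)^2|h_th_u|\big)\le e^{\Lambda|h|^2/2}.\end{aligned}$$

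By Lemma 6(c), independent dynamics drawn from a pairing process are undetectable when $s\Lambda<1$. Here $\Lambda\le\sum_t\rho(t)^2$ for every $T$. If $\rho(1)=\eta$, the trajectories lie in $\mathcal C_\eta$ with probability tending to one, and therefore

$$s_{\rm it}(\eta)\ge1\Big/\sum_t\rho(t)^2.\tag{11}$$

The Markov chain pairs, so this includes the converse conjectured in Ref. [1]. Other pairing processes give stronger bounds.

*Proof of Theorem 3(a).* The upper bound is Theorem 2. For the lower bound, let $U_t$ be independent fair signs. Given $U$, let $J_t$ be independent signs with means $\eta+a(U_t-U_{t+1})$, where $a>0$ is small. Start from a fair sign and set $\sigma(t+1)=\sigma(t)J_t$.

The product $\sigma(t)\sigma(u)$ depends only on $U_t,\dots,U_u$ and $J_t,\dots,J_{u-1}$. So this process pairs, and $\rho(1)=\eta$. Expanding in $a$ gives, for $t\ge2$,

$$\rho(t)=\eta^t-a^2(t-1)\eta^{t-2}+O\big(a^3t^3(\eta+2a)^{t-3}\big).$$

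For small $a$ it follows that $\sum_t\rho(t)^2<(1+\eta^2)/(1-\eta^2)$. Apply Eq. (11). ∎

*Proof of Theorem 3(b).* We use a standard one-dependent hard-core process [19]. Since $\eta\le1/4$, there is $a\in[0,1]$ with $a(1-a)=\eta$. Let $V_t$ be independent Bernoulli variables with mean $a$. Link times $t$ and $t+1$ when $V_t=1$ and $V_{t+1}=0$. No two links share a time. Give each linked pair one fair sign and each remaining time its own fair sign, all independently.

The moment $\mathbb E\prod_{t\in S}\sigma(t)$ is the probability that $S$ is a union of links. It equals $\eta^{|S|/2}$ if $S$ splits into pairs of consecutive times, and zero otherwise. So the process pairs, with $\rho(\pm1)=\eta$ and $\rho(t)=0$ for $|t|\ge2$. This is the function $w$, and Eq. (11) matches Eq. (4). ∎

*Proof of Theorem 4(a).* Let $Z$ be the renewal times of all the nodes. Let $W_i^{tu}$ indicate that $t$ and $u$ lie in the same renewal interval of node $i$. Given $Z$, the product $\sigma_i\sigma_i'$ takes independent fair signs on these intervals. The expectation in Lemma 6(c) is therefore at most $\exp(\frac12\sum_ih^{\mathsf T}W_ih)$.

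The matrix $\frac1n\sum_iW_i$ converges in probability to $(\rho(t-u))$, whose norm is at most $\sum_t\rho(t)$. Apply Lemma 6(c) with $\Gamma$ slightly larger than this sum. ∎

### C. Hidden schedules

Equation (10) shows that an estimator can afford to search over any hidden feature whose entropy is less than the divergence that the feature reveals. Our first such feature is the set of nodes that stay put.

*Proof of Theorem 4(c).* Here $\rho(t)\asymp t^{1-\alpha}$ for large $t$. So $\sum\rho^2$ diverges exactly when $\alpha\le3/2$, and $\sum\rho$ converges exactly when $\alpha>2$. In view of Theorems 1 and 4(a), it remains to show that detection is possible for every $s>0$ when $\alpha<2$.

Let $Z$ list the nodes that have no renewal during the $T$ snapshots, together with their labels. Each node is listed with probability $q=\rho(T-1)$, so $H(Z)\le nq\log(2e/q)$. Given $Z$, the slots between listed nodes are independent, and each contributes at least $p\lambda^2/3$ to the divergence. By Eq. (10),

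$$\frac{\mathcal D(c)}n\ge q\Big(\frac{sTq}{6}-\log\frac{2e}q\Big)-o(1).$$

Since $Tq\asymp T^{2-\alpha}$ and $\log(1/q)=O(\log T)$, this is positive for large $T$. Apply Lemma 6(b). ∎

The second feature is the phase of a schedule. Call a node *periodic* on a time interval if all its label changes there occur at times in a single residue class modulo $L$.

**Lemma 7.** *Suppose $sL>1$. Then there are $T_1$ and $\epsilon_0>0$ such that some estimator detects on the class $\mathcal P$ of balanced trajectories of length $T_1$ in which all but $\epsilon_0n$ nodes are periodic.*

*Proof.* Choose $c_1<c$ with $c_1\lambda^2L>1$. Let $Z$ assign a residue to each node, the correct one if the node is periodic. Then $H(Z)\le n\log L$. The residue of node $v$ cuts time into cells of length $L$.

On a window of $T_0$ snapshots, let $W_v^{tu}$ indicate that $t$ and $u$ lie in the same cell of $v$. Equation (5) holds with $Y=1$ and $\nu=L$. A periodic node has a constant label on each cell. Testing $M$ on the constant vector therefore gives

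$$\|M\|\ge(1-\epsilon_0)(1-2L/T_0)L-\epsilon_0L.$$

For large $T_0$ and small $\epsilon_0$, Lemma 5 applies at degree $c_1$. So an estimator that sees $Z$ detects on the window.

Let $T_1=JT_0$ and take any distribution on $\mathcal P$. By Lemma 6(a), each of the $J$ windows has conditional divergence at least $\delta'n$ at degree $c$. The constant $\delta'$ depends on neither $J$ nor the distribution. Divergence from the product measure $Q$ is superadditive over windows, so Eq. (10) gives

$$\mathcal D(c)\ge(J\delta'-\log L)\,n.$$

This is at least $n$ when $J$ is large. By Lemma 6(b), every distribution on $\mathcal P$ admits an estimator with expected overlap at least $1/(sT_1)$. There are finitely many trajectories and finitely many deterministic estimators. By the minimax theorem, one randomized estimator attains this overlap on every member of $\mathcal P$. ∎

*Proof of Theorem 4(b).* When $\tau=L$, every node is periodic, so Lemma 7 gives detection for $sL>1$. Also $\rho=w$ with $\eta=1-1/L$, so $\sum_t\rho(t)=L$. Theorems 4(a) and 2 give the two ends of the interval. ∎

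To beat Eq. (4) on *every* trajectory, we show that the trajectories that nearly attain it must have schedules.

**Lemma 8 (rigidity).** *Let $\sigma$ be a stationary $\pm1$ process with autocorrelation $(1-|t|/L)_+$, where $L$ is a positive integer. Then, almost surely, the distance between any two of its sign changes is a multiple of $L$.*

*Proof.* Let $\Delta_t=\sigma(t+1)-\sigma(t)$. For $r\ge1$ with $r\ne L$,

$$\mathbb E\Delta_0\Delta_r=2\rho(r)-\rho(r+1)-\rho(r-1)=0.$$

Suppose the lemma fails. Let $r$ be the least positive non-multiple of $L$ with $\mathbb P(\Delta_0\Delta_r\ne0)>0$. On this event there is almost surely no sign change strictly between $0$ and $r$. Indeed, such a change would split $r$ into two smaller distances, at least one of which is not a multiple of $L$.

The changes at $0$ and $r$ are therefore consecutive, so they have opposite directions. This gives $\mathbb E\Delta_0\Delta_r<0$, a contradiction. ∎

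*Proof of Theorem 3(c).* Since $L\ge2$, we can fix $s_1$ with $1/L<s_1<s_{\rm alg}$. Let $T_1$, $\epsilon_0$ and $\mathcal P$ be given by Lemma 7 at $s=s_1$.

We claim that there are $T$ and $\epsilon_1>0$ such that, for large $n$, every $g\in\mathcal C_\eta$ of length $T$ has one of two properties:

1. $\Lambda\ge1/s_{\rm alg}+\epsilon_1$.
2. The restriction of $g$ to some $T_1$ consecutive times lies in $\mathcal P$.

Suppose not. Then there are trajectories with $T,n\to\infty$ and $\Lambda\le\sum_tw(t)^2+o(1)$ that have no window in $\mathcal P$. Look at the label sequence of a uniform node, centered at a uniform time. Along a subsequence its law converges to that of a stationary $\pm1$ process. Let $\rho$ be the autocorrelation of this process.

The bound on the rate of change gives $\rho(t)\ge1-|t|/L$. On the other hand, $\Lambda\ge\frac1T\sum_{t,u}R_{tu}^2$. Jensen's inequality at each lag, followed by Fatou's lemma, gives $\sum_t\rho(t)^2\le\sum_tw(t)^2$. Together these force $\rho=w$.

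By Lemma 8, the limit process is almost surely periodic. But in each of our trajectories, every window of length $T_1$ has more than $\epsilon_0n$ nodes that are not periodic. So the limit fails to be periodic with probability at least $\epsilon_0$. This contradiction proves the claim.

Now choose $s\in(s_1,s_{\rm alg})$ with $s(1/s_{\rm alg}+\epsilon_1)>1$. With probability $1/2$, run the estimator of Theorem 1(a). Otherwise choose a uniform window of length $T_1$, thin its edges to signal $s_1$, and run the estimator of Lemma 7 there, with arbitrary output at other times. Overlaps are nonnegative, so by the claim this estimator detects on all of $\mathcal C_\eta$. Hence $s_{\rm it}\le s<s_{\rm alg}$. ∎

## V. Conclusions

The rate of change alone does not determine whether communities can be detected. For efficient algorithms, the relevant quantity is the squared correlation of the labels summed over all lags, and it can be exploited without a model of the dynamics. When only the rate is known, the limit is Eq. (4) rather than Eq. (1). With unlimited computation, the entropy of the nodes' schedules also matters. The table collects the critical values of $c\lambda^2$ for two groups and long sequences.

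| Dynamics | Unlimited computation | Efficient (optimal among low-degree polynomials) |
|---|---|---|
| Markov | $\frac{1-\eta^2}{1+\eta^2}$ | $\frac{1-\eta^2}{1+\eta^2}$ |
| Worst case, $\eta\le1/4$ | $\frac1{1+2\eta^2}$ | $\frac1{1+2\eta^2}$ |
| Worst case, $\eta=1-1/L$, $L\ge2$ | strictly between $\frac{1-\eta^2}{1+\eta^2}$ and $\frac{3L}{2L^2+1}$ | $\frac{3L}{2L^2+1}$ |
| Periodic, period $L$ | $\frac1L$ | $\frac{3L}{2L^2+1}$ |
| Power law, $3/2<\alpha<2$ | $0$ | $1/\sum_t\rho(t)^2>0$ |

Several questions remain open. We have not found the exact value of $s_{\rm it}(\eta)$ for $\eta>1/4$, or the value of $\eta$ at which it first separates from $s_{\rm alg}$. We have not settled the borderline exponent $\alpha=2$ for unlimited computation. Finally, our trajectories are chosen before the edges are drawn, and the threshold for nodes that react to the network they observe is unknown.
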